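# The cost of inertia in the double proximal gradient method with randomized linesearch on quadratics with a dominant eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial double proximal gradient method of Kesornprom and Cholamjiak takes two steps with a common stepsize and accepts them by a single test. We determine its speed when the grid of trial steps is shifted at random in each iteration. The objective is a convex quadratic on a Hilbert space whose largest eigenvalue exceeds the rest of the spectrum by a sufficiently large constant factor. We assume small inertia, a backtracking factor at most $1/2$, a large first trial step and a nondegenerate starting point. For condition number $\kappa$ and constant inertia $\theta\ge0$, the number of iterations per digit is almost surely of exact order $\kappa^{3/4}+\theta^{1/6}\kappa$. Thus the linesearch accelerates the method, and inertia takes the gain away. Without strong convexity, inertia of order $n^{-s}$ gives a worst-case best error of order $N^{-1-\min\{s,2\}/6}$ after $N$ iterations, up to a logarithm. We also derive an asymptotic rate for nondegenerate LASSO problems with such a spectral gap.

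*Keywords:* minimization problem, proximal method, randomized linesearch, inertial method, convergence rate.
*MSC:* 65K05, 90C25, 60J05.

## 1. Introduction

Consider the problem

$$\min_{a\in\mathcal H}\,(p(a)+q(a)),\tag{1.1}$$

on a real Hilbert space, with $p$ convex and differentiable and $q$ proper, convex and lower semicontinuous. Following the linesearch methods of Bello Cruz and Nghia [6] and Kankam et al. [8], Kesornprom and Cholamjiak [9] introduced the next scheme. For $\mu\in(0,1)$, put $\alpha=(\mu^2+1)/4$ and $\beta=\mu/(\mu+1)$.

**Method 1.1 (IDFB).** Let $a_0=a_1$, $\gamma>0$ and $\ell\in(0,1)$. Compute

$$b_n=a_n+\theta_n(a_n-a_{n-1}),\qquad c_n=\operatorname{prox}_{\lambda_nq}(b_n-\lambda_n\nabla p(b_n)),\qquad a_{n+1}=\operatorname{prox}_{\lambda_nq}(c_n-\lambda_n\nabla p(c_n)),$$

where $\lambda_n$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\lambda_n\big(\langle\nabla p(a_{n+1})-\nabla p(c_n),a_{n+1}-c_n\rangle+\langle\nabla p(c_n)-\nabla p(b_n),c_n-b_n\rangle\big)\le\alpha\|a_{n+1}-c_n\|^2+\beta\|c_n-b_n\|^2.\tag{1.2}$$

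They proved weak convergence for summable $\theta_n$ and stepsizes bounded away from zero. In this design, the linesearch avoids a Lipschitz constant and the inertia is meant to provide speed. We ask: *how much speed can the test (1.2) itself provide, and what does inertia do to it?*

We answer this for quadratics with a dominant eigenvalue $L$, after shifting the trial grid at random. The precise conditions are (A1)–(A3) below, with $\gamma$ sufficiently large. For small constant inertia $\theta$, the number of iterations per digit is of order

$$\kappa^{3/4}+\theta^{1/6}\kappa.$$

The constants do not depend on the dimension. The lower bound holds on every such problem whose initial error has a component in the lowest eigenspace. In the convex case, even the summable inertia $\theta_1n^{-s}$ with $1<s<2$ loses a power of $N$.

The mechanism is as follows. A double step with $\lambda L=1-u$ multiplies the top component of the error by $u^2$. The next test can then admit a step of order $|u|^{-4/3}/L$, so the steps have a tail of order $y^{-3/4}$. Inertia replaces $u^2$ by roughly $u^2-\theta$. This splits the double zero and cuts off the tail at $y=\theta^{-2/3}$. The main difficulty is that long steps amplify the other spectral components, which could block later long steps.

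Exact linesearch needs order $\kappa$ iterations per digit [1]. Raydan and Svaiter [14] observed numerically that random relaxation speeds it up, and they also studied using a step twice. The idea of randomizing is theirs. Given spectral bounds, Chebyshev steps [15] and arcsine-distributed steps [2, 7, 13] attain order $\sqrt\kappa$ on quadratics. From these works we take the use of averages of $\log|1-\xi\lambda|$. Prescribed schedules also give about $\kappa^{0.79}$ for smooth strongly convex functions [3], and they can exploit a known spectral gap [12].

In those acceleration theorems the long steps are prescribed. Here the test generates them, and their distribution depends on the whole trajectory. To our knowledge, neither a bound below order $\kappa$ for the linesearch (1.2) nor the polynomial loss caused by inertia has been established before.

## 2. Preliminaries

**Lemma 2.1** ([9, proof of Theorem 3.1]). *If $a^*$ minimizes $F=p+q$ and $\lambda_n>0$ satisfies (1.2), then*

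$$\|a_{n+1}-a^*\|^2\le\|b_n-a^*\|^2-(1-2\alpha)\|a_{n+1}-c_n\|^2-(1-2\beta)\|c_n-b_n\|^2-2\lambda_n(F(a_{n+1})-F(a^*)).$$

For a filtration $(\mathcal F_n)$, we write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$.

**Lemma 2.2.** *Let $Z_k$ be $\mathcal F_{k+2}$-measurable with $\mathbb E_{k-2}e^{Z_k}\le e^{\zeta_k}$, where $\zeta_k$ is deterministic. For a fixed finite set of indices, $\mathbb P(\sum_k(Z_k-\zeta_k)>4x)\le e^{-x}$.*

*Proof.* On each residue class modulo $4$, successive conditioning gives $\mathbb E\exp\sum(Z_k-\zeta_k)\le1$. Apply the inequalities of Hölder and Markov. □

For real $r$ and $\eta>0$ we use the elementary bounds

$$|\{u:|u^2-r|<\eta\}|\le3\sqrt\eta,\qquad\int_{\mathbb R}|u^2-r|^{-2/3}\,du\le C|r|^{-1/6}.\tag{2.1}$$

We also use a consequence of the Remez inequality. If a real polynomial $Q$ of degree at most two has a coefficient of modulus $M$, then

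$$|\{\omega\in[0,1]:|Q(\omega)|<\eta M\}|\le C\sqrt\eta.\tag{2.2}$$

## 3. Main results

### 3.1. The method with a randomly shifted grid

**Method 3.1.** Let $0<\mu<1$ and $0<\ell\le1/2$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. Run Method 1.1 with the trial steps $\gamma\ell^{U_n+j}$, $j=0,1,2,\dots$, in iteration $n$.

We assume the following conditions, where $\varepsilon=\varepsilon(\mu,\ell)>0$ is sufficiently small.

**(A1)** $q=0$ and $p(a)=\frac12\langle A(a-a^*),a-a^*\rangle$, where $A$ is self-adjoint with spectrum in $[0,\varepsilon L]\cup\{L\}$ and $L>0$.

**(A2)** The numbers $\theta_n\in[0,\varepsilon]$ are deterministic, and $\gamma L\ge1/\varepsilon$.

**(A3)** $\nabla p(a_1)$ has nonzero components both in $\ker(A-LI)$ and in its orthogonal complement $\mathcal H_0$.

The letters $c,C$ denote positive constants depending only on $\mu$ and $\ell$. In Lemmas 3.1–3.6 they are uniform over all sufficiently small $\varepsilon$. We fix $\varepsilon$ in Lemma 3.7. Except in the statements of the theorems, this section uses the normalization $L=1$, $a^*=0$.

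Since $a_0=a_1$, there is a fixed unit vector $w\in\ker(A-I)$ such that

$$Ab_n=t_nw+g_n,\qquad Aa_n=\rho_nt_nw+e_n,\qquad g_n,e_n\in\mathcal H_0.$$

Put

$$R_n=(\|g_n\|/|t_n|)^{2/3},\qquad u_n=1-\lambda_n,\qquad r_n=\frac{\theta_{n+1}\rho_n}{1+\theta_{n+1}}.$$

Then $\rho_1=1$ and

$$\begin{aligned}e_{n+1}&=(I-\lambda_nA)^2g_n,&g_{n+1}&=(1+\theta_{n+1})e_{n+1}-\theta_{n+1}e_n,\\ t_{n+1}&=(1+\theta_{n+1})(u_n^2-r_n)t_n,&\rho_{n+1}&=\frac{u_n^2}{(1+\theta_{n+1})(u_n^2-r_n)}.\end{aligned}\tag{3.1}$$

Define

$$P(x)=x-\beta+(x-\alpha)(1-x)^2,\qquad\sigma=\alpha+\beta=-P(0)<1.$$

We have $P'\ge1/2$ and $P(1/2)>0$. Hence there are $0<z_1<z_0<1/2$ with $P(z_1)=-3\sigma/4$ and $P(z_0)=0$. For $g\in\mathcal H_0$ and $y>0$, set

$$\|g\|_y^2=\langle(P(yA)+\sigma I)g,g\rangle,\qquad h(g,y)=\sigma\|g\|^2-\|g\|_y^2.$$

Note that $\|\cdot\|_y$ is a norm on $\mathcal H_0\cap\operatorname{ran}A$. Substitution in (1.2) shows that a trial step $y$ passes exactly when

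$$t_n^2P(y)\le h(g_n,y).\tag{3.2}$$

By monotonicity, the steps in $(0,\gamma]$ that pass form an interval $(0,X_n]$, and $X_n\ge z_0$. In particular, an iteration uses at most $C\log\gamma$ trials.

Let $\mathcal F_n$ be generated by $U_1,\dots,U_{n-1}$, and let it be trivial for $n\le1$. A uniform variable stays uniform after a shift modulo one. Therefore

$$\lambda_n=\omega_nX_n,$$

where $\omega_n$ is independent of $\mathcal F_n$ and has density $1/(\omega\log(1/\ell))$ on $[\ell,1]$. The conditional density of $\lambda_n$ is at most $C$. Together with Lemma 3.2(ii), this shows inductively that $t_n$, $\rho_n$ and $g_n$ are almost surely nonzero.

### 3.2. Estimates for the iterates and stepsizes

The first lemma is a standard inertial energy estimate; compare [4, 5].

**Lemma 3.1.** *Let $d_n=a_n-a_{n-1}$. There are numbers $\mathcal E_n$, comparable to $\|a_n\|^2+\|d_n\|^2$ within constant factors, such that*

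$$\mathcal E_{n+1}+c\|d_{n+1}\|^2+2\lambda_np(a_{n+1})\le\mathcal E_n.$$

*Proof.* Put $\varphi_n=\|a_n\|^2$ and $\nu=\frac12\min\{1-2\alpha,1-2\beta\}$. We have

$$\|b_n\|^2=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\|d_n\|^2$$

and $\|a_{n+1}-b_n\|^2\ge\frac12\|d_{n+1}\|^2-\theta_n^2\|d_n\|^2$. So Lemma 2.1 gives

$$\varphi_{n+1}-\varphi_n\le\theta_n(\varphi_n-\varphi_{n-1})+3\varepsilon\|d_n\|^2-\tfrac\nu2\|d_{n+1}\|^2-2\lambda_np(a_{n+1}).$$

The numbers $s_n=\sum_{j\ge n}\theta_n\cdots\theta_j\le2\varepsilon$ satisfy $s_n=\theta_n(1+s_{n+1})$. Multiply the inequality by $1+s_{n+1}$ and take $\mathcal E_n=\varphi_n+s_n(\varphi_n-\varphi_{n-1})+\frac\nu4\|d_n\|^2$. Both assertions follow for small $\varepsilon$. □

**Lemma 3.2.** *For every $n$:*

(i) $c\min\{1+R_n,1/\varepsilon\}\le X_n\le C(1+R_n)$;

(ii) $\|e_n\|\le2\|g_n\|$ *and* $c\|g_n\|\le\|g_{n+1}\|\le C(1+\lambda_n)^{1/2}\|g_n\|$;

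(iii) $\|g_{n+1}-g_n\|\le C\varepsilon(1+\lambda_n)^2\|g_n\|$.

*Proof.* By (3.2), $P(X_n)\le\sigma R_n^3$. Conversely, every $y\le z_1/\varepsilon$ with $P(y)\le\frac34\sigma R_n^3$ passes. This proves (i).

We have $h(g_n,\lambda_n)\ge0$. For $\lambda_n\ge z_0$ this follows from (3.2), and otherwise from $P(\lambda_nA)\preceq0$. Thus $\|g_n\|_{\lambda_n}^2\le\sigma\|g_n\|^2$.

Consequently, at most a fraction $\sigma/(\sigma+P(1/2))<1$ of the spectral mass of $g_n$ lies at points $\xi$ with $\lambda_n\xi\ge1/2$. Hence $\|e_{n+1}\|\ge c\|g_n\|$. Since $(1-x)^4\le C(1+x)(1+P(x)+\sigma)$ for $x\ge0$, we also have $\|e_{n+1}\|^2\le C(1+\lambda_n)\|g_n\|^2$.

Suppose $\|e_n\|\le2\|g_n\|$, as holds for $n=1$. Then (3.1) gives

$$\|g_{n+1}-e_{n+1}\|\le C\varepsilon\|e_{n+1}\|\le\tfrac12\|e_{n+1}\|.$$

This proves (ii) by induction. Part (iii) follows from the same estimate and $\|A|_{\mathcal H_0}\|\le\varepsilon$. □

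In particular,

$$R_{n+1}\le CR_n(1+\lambda_n)^{1/3}|u_n^2-r_n|^{-2/3}.\tag{3.3}$$

Call the time $n$ *long* if $R_n>K$ and *short* otherwise. The constant $K$ is chosen in the next proof. For a given $\xi\in(0,\varepsilon]$, put

$$\Phi_n=\log(1+C_1\xi R_n),\qquad W_n=\log(1+\xi X_n)+\Phi_{n+1}-\Phi_n.$$

**Lemma 3.3.** *For suitable constants $K,C_0,C_1$ the following hold.*

(i) *At long times, $X_n\ge\max\{2/\ell,4C_0\}$, $\mathbb E_nR_{n+1}\le C_0R_n/X_n$ and $\mathbb E_ne^{W_n}\le1$.*

(ii) *At short times, $X_n\le C$, $\mathbb P_n(R_{n+1}>y)\le Cy^{-3/4}$ and $\mathbb E_nR_{n+1}\le C|r_n|^{-1/6}$.*

(iii) *At all times, $\mathbb E_{n-1}|r_n|^{1/6}\le C\theta_{n+1}^{1/6}$ and $\mathbb E_{n-2}|r_n|^{-1/6}\le C\theta_{n+1}^{-1/6}$.*

*Proof.* If $X_n\ge2/\ell$, then $u_n^2/X_n^2=(\omega_n-1/X_n)^2$ has a bounded conditional density. Hence

$$\mathbb E_n|u_n^2-r_n|^{-s}\le CX_n^{-2s}\qquad(0<s\le2/3).\tag{3.4}$$

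With (3.3), this gives $\mathbb E_nR_{n+1}\le C_0R_n/X_n$. By Lemma 3.2(i), we can choose $K$ and then $C_1$ so that $\max\{2/\ell,4C_0\}\le X_n\le C_1R_n/2$ at long times. For $C_0\varepsilon\le1/4$,

$$(1+\xi X_n)(1+C_1\xi C_0R_n/X_n)\le1+C_1\xi R_n.$$

This proves (i). Part (ii) follows from Lemma 3.2(i), (3.3) and (2.1).

We have $|\rho_{n+1}|\le u_n^2/|u_n^2-r_n|$. Using (3.4) at long times and (2.1) at short times gives $\mathbb E_n|\rho_{n+1}|^{1/6}\le C$. Also $|\rho_{n+1}|^{-1}\le2(1+|\rho_n|/u_n^2)$, so $\mathbb E_n|\rho_{n+1}|^{-1/6}\le C(1+|\rho_n|^{1/6})$. These bounds and $\rho_1=1$ give (iii). □

Call $n$ *tuned* if $1<X_n<2$ and $|\rho_n|\le2$. A tuned time is short. It satisfies $1\in[\ell X_n,X_n]$ and, by (3.2), $t_n^2\le2\|g_n\|^2$. We count these times by a drift argument of Foster–Lyapunov type [11].

**Lemma 3.4.** *We have $\mathbb ER_n^{2/3}\le Ce^{2|\log R_1|}$. Let $1\le k\le n$ and $\Lambda'\ge1+|\log R_1|$. With probability at least $1-e^{-\Lambda'}$, the interval $(k,n]$ contains at least $c(n-k)-C\Lambda'$ tuned times.*

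*Proof.* **Step 1: drift.** Put $S_n=R_n^{-3/2}(1+|r_n|/\sqrt\varepsilon)$ and $V_n=1+R_n^{2/3}+S_n$. From (3.1),

$$S_{n+1}\le\frac{\|g_n\|}{\|g_{n+1}\|}\Big((1+2\sqrt\varepsilon)u_n^2R_n^{-3/2}+2\sqrt\varepsilon S_n\Big).$$

If $\sigma R_n^3\le P(1/2)$, then $\ell z_0\le\lambda_n\le1/2$, and Lemma 3.2(iii) gives $S_{n+1}\le(1-c)S_n$. Otherwise, Lemma 3.2(i) and (ii) give $S_{n+1}\le S_n/2+CR_n^{1/2}$. Lemma 3.3 gives $\mathbb E_nR_{n+1}^{2/3}\le R_n^{2/3}/2+C$. Combining these estimates and iterating,

$$\mathbb E_nV_{n+J}\le(1-c)V_n+C\quad\text{for all }J\ge1.\tag{3.5}$$

This proves the first assertion. Choose $V^*$ so that the right side of (3.5) is at most $(1-c/2)V_n$ when $V_n\ge V^*$.

**Step 2: reaching a tuned time.** If $V_n\le V^*$, then $R_n$ lies in a fixed compact subset of $(0,\infty)$ and $|r_n|\le C\sqrt\varepsilon$. As $\varepsilon\to0$, equations (3.1) and (3.2) reduce to

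$$P(X_n)=\sigma R_n^3,\qquad P(X_{n+1})=\frac{P(X_n)}{(1-\omega_nX_n)^4},\qquad\rho_{n+1}=1.$$

By Lemma 3.2(iii), the convergence is uniform while $R_n$ stays in a compact set and $\omega_nX_n$ stays away from $1$.

We show that this limit system can be steered from any $X>z_0$ into $(1,2)$ by a nonempty finite sequence of controls $\omega\in(\ell,1)$ with $\omega X\ne1$. Take any admissible first step, and continue as follows.

- While $X\ge4$, use $\omega>3/4$. This divides $P(X)$ by at least $16$.
- While $X\le1$, use $\omega<0.51$. This multiplies $P(X)$ by a factor between $(1-\ell z_0)^{-4}$ and $18$. Since $18P(1)<P(4)$, we reach $(1,4)$.
- From $X=2$, a control close to $1$ leads into $(2,4)$.
- On $(2,4)$, the control $2/X$ fixes $X$, and nearby controls reach all nearby points, locally uniformly. We can therefore move arbitrarily close to $2$. There $P(X)/(X-1)^4<P(2)$, because $P'(2)<4P(2)$. A control close to $1$ now leads into $(1,2)$.

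By continuity and compactness, there are $J$ and $p_0>0$, independent of small $\varepsilon$, with the following property. If $V_n\le V^*$, then $(n,n+J]$ contains a tuned time with conditional probability at least $p_0$.

**Step 3: counting.** Let $\iota$ indicate that $(n,n+J]$ contains a tuned time, and let $0<\eta\le1/2$. If $V_n>V^*$, Jensen's inequality bounds $\mathbb E_n[V_{n+J}^\eta e^{-\iota}]$ by $(1-c/2)^\eta V_n^\eta$. Otherwise, the Cauchy–Schwarz inequality bounds it by $(V^*)^\eta(1-p_0/2)^{1/2}$. For a small fixed $\eta$, both bounds are at most $e^{-c'}V_n^\eta$ with $c'>0$.

Hence the number $T$ of tuned times in $(k,k+jJ]$ satisfies $\mathbb Ee^{-T}\le Ce^{-c'j+2|\log R_1|}$. Markov's inequality completes the proof. □

We next describe the distribution of the step after a short time. Define

$$\tilde g_k=(1+\theta_{k+1})(I-A)^2g_k-\theta_{k+1}e_k,\qquad Y_k=\sup\{y\le\gamma:\|\tilde g_k\|_y^2\le\tfrac\sigma2\|\tilde g_k\|^2\}.$$

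Thus $\tilde g_k$ is the value that $g_{k+1}$ would take for $\lambda_k=1$, and $Y_k$ measures how long a step this vector permits. We have $\|\tilde g_k-g_k\|\le C\varepsilon\|g_k\|$ and $Y_k\ge z_1/\varepsilon\ge1$.

**Lemma 3.5.** *For each short time $k\ge2$ there is an $\mathcal F_k$-measurable function $\chi:(0,\infty)\to[0,C]$ such that $\chi(y')\le2\chi(y)$ whenever $y\le y'$, and*

$$\mathbb E_{k-1}\Big[\mathbf 1_{\{k\text{ short}\}}\big|\mathbb P_k(X_{k+1}>y)-\chi(y)y^{-3/4}\big|\Big]\le C\big(y^{-15/16}+\theta_{k+1}^{1/6}y^{-1/2}\big)$$

*for all $y>0$. If $k$ is tuned, then $\chi\ge c$ on $(0,Y_k)$.*

*Proof.* **Step 1: the function $\chi$.** Since $\ell\le1/2$, the interval $[\ell X_k,X_k]$ agrees on $(2/3,4/3)$ with some closed half-line $I'$. Put $D(s)=|I'\cap(1-s,1+s)|/s$ for $s>0$, and $D(0)=0$. If $1\in I'$, then $1\le D(s)\le2$ for $s>0$. Otherwise $D$ is nondecreasing and at most $1$. In both cases $D(s)\le2D(s')$ for $s\le s'$, and

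$$\mathbb P_k(|u_k|<s)=\frac{sD(s)}{\log(1/\ell)}+O(s^2).\tag{3.6}$$

Write $h^+=\max\{h,0\}$ and set

$$G(y)=\mathbf 1_{\{y<\gamma\}}\left(\frac{h^+(\tilde g_k,y)}{(1+\theta_{k+1})^2t_k^2}\right)^{1/4},\qquad\chi(y)=\frac{G(y)D(G(y)y^{-3/4})}{\log(1/\ell)}.$$

The function $G$ is nonincreasing and at most $C$. At a tuned time, $G\ge c$ on $(0,Y_k)$ and $1\in I'$. This proves the stated properties of $\chi$.

**Step 2: the error.** Put $\Theta=\|Ag_k\|_y/\|\tilde g_k\|_y$. We claim that

$$\big|\mathbb P_k(X_{k+1}>y)-\chi(y)y^{-3/4}\big|\le C\big((1+\Theta)^{1/4}y^{-15/16}+|r_k|^{1/6}y^{-1/2}\big).\tag{3.7}$$

Both terms on the left are at most $Cy^{-3/4}$, and both vanish for $y\ge\gamma$. So we may assume $1\le y<\gamma$ and $|r_k|\le y^{-3/2}$. By (3.1) and (3.2), the event $X_{k+1}>y$ is

$$|u_k^2-r_k|^{1/2}<\left(\frac{h^+(g_{k+1},y)}{(1+\theta_{k+1})^2t_k^2P(y)}\right)^{1/4}.$$

We compare it with the event $|u_k|<G(y)y^{-3/4}$. Each of them forces $|u_k|\le Cy^{-3/4}$. Moreover,

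$$g_{k+1}-\tilde g_k=(1+\theta_{k+1})u_k(2I-(1+\lambda_k)A)Ag_k.$$

Thus $\|g_{k+1}-\tilde g_k\|\le C|u_k|\|g_k\|$ and $\|g_{k+1}-\tilde g_k\|_y\le C|u_k|\Theta\|\tilde g_k\|_y$. It follows that

$$|h^+(g_{k+1},y)-h^+(\tilde g_k,y)|\le C|u_k|(1+\Theta)\|g_k\|^2.$$

Indeed, this is trivial unless $|u_k|\Theta$ is small. In that case, either both values of $h^+$ vanish or both $y$-norms are at most $C\|g_k\|$, and the bound follows by subtracting squares.

We also have $\big||u_k^2-r_k|^{1/2}-|u_k|\big|\le|r_k|^{1/2}\le|r_k|^{1/6}y^{-1/2}$ and $P(y)^{-1/4}=y^{-3/4}+O(y^{-7/4})$. Hence the two events differ only when the distance from $|u_k|$ to $G(y)y^{-3/4}$ is bounded by the right side of (3.7). The bounded density of $u_k$ and (3.6) prove the claim.

**Step 3: the moment of $\Theta$.** Condition on $\mathcal F_{k-1}$. Up to an additive constant vector, $\tilde g_k$ equals $Be_k$, where

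$$B=(1+\theta_{k+1})(1+\theta_k)(I-A)^2-\theta_{k+1}I\succeq\tfrac12I\ \text{ on }\mathcal H_0,\qquad e_k=(I-\omega_{k-1}X_{k-1}A)^2g_{k-1}.$$

So $\tilde g_k$ is a quadratic polynomial in $\omega_{k-1}$. Let $M$ be the largest $y$-norm of its three coefficients. The linear and quadratic coefficients, together with $X_{k-1}\ge z_0$, give $\|Ae_k\|_y\le CM$. Solving the definition of $\tilde g_k$ for $g_k$ then gives $\|Ag_k\|_y\le CM$.

Project $\tilde g_k$, in the $y$-inner product, onto its largest coefficient and apply (2.2). This yields $\mathbb P_{k-1}(\Theta>x)\le Cx^{-1/2}$, so $\mathbb E_{k-1}\Theta^{1/4}\le C$. The lemma now follows from (3.7) and Lemma 3.3(iii). □

To measure the amplification of a spectral component, define

$$\psi(x)=\begin{cases}|1-x|-1,&0\le x\le2,\\ \log(x-1),&x\ge2,\end{cases}\qquad\phi=\psi+\frac{|\psi|}{100}.$$

Then $\phi\le0$ on $[0,2]$, $\phi(x)\ge-x$, $|\phi(x)|\le2\log(1+x)$ and $x|\phi'(x)|\le3$. Since $\psi(x)\ge\max\{-1,\log|1-x|\}$, for small $\varepsilon$ we have

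$$(1-x)^2+2\varepsilon|(1-x)^2-1|\le e^{2\psi(x)}\big(1+2\varepsilon|1-e^{-2\psi(x)}|\big)\le e^{2\phi(x)}.\tag{3.8}$$

Using $1/(x-1)\le1/x+2/x^2$ for $x\ge2$, we also obtain

$$\int_1^\infty\phi'(x)x^{-3/4}dx\le0.99\cdot4(2^{1/4}-1)+1.01\cdot2^{-3/4}\big(\tfrac43+\tfrac47\big)<1.9.\tag{3.9}$$

**Lemma 3.6.** *Let $2\le k_0<n$, $0<\xi\le\varepsilon$ and $\Lambda'\ge1+|\log R_1|$. Suppose $\theta_k\le\varepsilon\xi^{3/2}$ for $k\ge k_0$. With probability at least $1-3e^{-\Lambda'}$,*

$$\sum_{k=k_0}^{n-1}\phi(\xi\lambda_k)\le\xi^{3/4}\Big(C\varepsilon^{1/6}(n-k_0)-c\sum_{\substack{k_0\le k\le n-2\\k\text{ tuned}}}\min\{1,\xi Y_k\}^{1/4}\Big)+C\varepsilon^{-1/6}\Lambda'.$$

*Proof.* **Step 1: the step after a short time.** Let $k\ge k_0$ be short. For fixed $\zeta\in[\ell\xi,\xi]$,

$$\mathbb E_k\phi(\zeta X_{k+1})=\int_0^\infty\phi'(x)\,\mathbb P_k(X_{k+1}>x/\zeta)\,dx.$$

Insert Lemma 3.5, and put $\Sigma=\int_0^1x^{-3/4}\chi(x/\zeta)\,dx$. The inequality $\chi(y')\le2\chi(y)$ gives $\sup_{x\ge1}\chi(x/\zeta)\le\Sigma/2$. By (3.9), the main term is at most

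$$\zeta^{3/4}(-0.99\Sigma+0.95\Sigma)=-0.04\,\zeta^{3/4}\Sigma.$$

At tuned times, $\Sigma\ge c\min\{1,\xi Y_k\}^{1/4}$. After applying $\mathbb E_{k-1}$, the error term is at most

$$C(\xi^{15/16}+\theta_{k+1}^{1/6}\xi^{1/2})\le C\varepsilon^{1/6}\xi^{3/4}.$$

By independence, we may average these estimates over $\zeta=\xi\omega_{k+1}$.

**Step 2: exponential moments.** Set $Z_k=0$ for long $k$. For short $k$, set

$$Z_k=\phi(\xi\lambda_{k+1})+2\Phi_{k+2}\mathbf 1_{\{k+1\text{ long}\}}+c_*\xi^{3/4}\min\{1,\xi Y_k\}^{1/4}\mathbf 1_{\{k\text{ tuned}\}},$$

where $c_*>0$ is small enough for the negative term in Step 1 to absorb the last term.

If $k+1$ is long, Lemmas 3.2(i) and 3.3(i) give

$$\mathbb E_{k+1}\Phi_{k+2}\le\log(1+C\xi(1+\varepsilon R_{k+1})).$$

By Lemma 3.3(ii), the middle term of $Z_k$ therefore has conditional mean at most $C(\xi+(\varepsilon\xi)^{3/4})$. Altogether, $\mathbb E_{k-1}Z_k\le C\varepsilon^{1/6}\xi^{3/4}$.

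For short $k$ we have $|Z_k|\le4\log(1+Q)+c_*\xi^{3/4}$, where

$$Q=C\xi\big(1+R_{k+1}+R_{k+2}\mathbf 1_{\{k+1\text{ long}\}}\big).$$

Lemma 3.3 gives

$$\mathbb P_k(k+1\text{ long},\ R_{k+2}>y)\le\mathbb E_k\min\{1,R_{k+1}/y\}\le Cy^{-3/4}.$$

Hence $\mathbb P_k(Q>x)\le C\xi^{3/4}x^{-3/4}$, and integration gives $\mathbb E_k[Z_k^2e^{|Z_k|/8}]\le C\xi^{3/4}$. With $\eta=\varepsilon^{1/6}\le1/8$, Taylor's formula yields

$$\mathbb E_{k-1}e^{\eta Z_k}\le\exp(C\eta^2\xi^{3/4}).\tag{3.10}$$

**Step 3: summation.** Consider $j\in[k_0,n-1]$. If $j>k_0$ and $j-1$ is short, then $\phi(\xi\lambda_j)$ occurs in $Z_{j-1}$. Any other short $j$ has $\phi(\xi\lambda_j)\le0$.

The remaining indices form a set $\mathcal J$ of long times, and the event $j\in\mathcal J$ is $\mathcal F_j$-measurable. For these indices,

$$\phi(\xi\lambda_j)\le2(W_j+\Phi_j-\Phi_{j+1}).$$

Each maximal run in $\mathcal J$ begins at $k_0$, or at $k+2$ with $k\ge k_0$ short and $k+1$ long. Telescoping over these runs gives

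$$\sum_{k=k_0}^{n-1}\phi(\xi\lambda_k)+c_*\xi^{3/4}\sum_{\substack{k_0\le k\le n-2\\k\text{ tuned}}}\min\{1,\xi Y_k\}^{1/4}\le\sum_{k=k_0}^{n-2}Z_k+2\sum_{j\in\mathcal J}W_j+2\Phi_{k_0}.$$

Apply Lemma 2.2 to the two sums on the right, using (3.10) and Lemma 3.3(i). By Lemma 3.4 and Markov's inequality, $\Phi_{k_0}\le C\Lambda'$ with probability at least $1-e^{-\Lambda'}$. □

### 3.3. Convergence theorems

For $N\ge2$ and $\delta\in(0,1)$, put

$$\Lambda_0=\log(2/\delta)+|\log R_1|,\qquad\Lambda=\Lambda_0+\log N.$$

Recall that $R_1^{3/2}$ is the ratio of the norms of the two components in (A3).

**Lemma 3.7.** *Let $1\le y\le\gamma$, and suppose $\theta_n\le y^{-3/2}$ for $n\ge N/2$. If $\Gamma=Ny^{-3/4}\ge C\Lambda$, then with probability at least $1-\delta$ one of the following holds:*

(a) $\sum_{n<N}\lambda_n\ge cNy^{1/4}$;

(b) $\|Aa_n\|+\|Aa_{n+1}\|\le e^{-c\Gamma}\|a_1\|$ *for some $n<N$.*

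*Proof.* Replace $y$ by $\varepsilon^{2/3}z_1y$, which only changes the final constants. Then $\theta_n\le\varepsilon(z_1/y)^{3/2}$ for $n\ge N/2$. If $y\le z_1/\varepsilon$, (a) follows from $\lambda_n\ge\ell z_0$. So assume $y>z_1/\varepsilon$.

Put

$$k_0=\lceil N/2\rceil,\qquad y_j=16^{-j}y,\qquad n_j=k_0+8^{-j}N/4,\qquad I_j=[z_1/y_j,\varepsilon].$$

Let $j_*\ge1$ be the first index with $y_{j_*}\le1$. Note that $n_j-k_0=\Gamma y_j^{3/4}/4$ and $y\le N^{4/3}$.

Choose a net in $I_0$ with spacing at most $1/N$ in $\log\xi$, containing the endpoints of all nonempty $I_j$. It needs at most $CN^2$ points. Take $\Lambda'=C\Lambda$. By a union bound, with probability at least $1-\delta$, Lemma 3.4 holds on all subintervals of $[1,N]$ and Lemma 3.6 holds for all net points and all $n\le N$. We work on this event and suppose that (b) fails.

Consider the statement

$$(\mathrm S_j)\qquad Y_k\ge y_j\quad\text{for every tuned }k\in[n_j,N).$$

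It holds for $j=j_*$. Suppose that $(\mathrm S_{j+1})$ holds, where $0\le j<j_*$, and let $n\in[n_j,N]$. Since $n-k_0\ge\Gamma/4$, the interval $[n_{j+1},n-2]$ contains at least $c(n-k_0)$ tuned times. At each of them, $\xi Y_k\ge z_1/16$ for all $\xi\in I_j$.

We now fix $\varepsilon$ so small that the negative term in Lemma 3.6 is at least twice the term containing $\varepsilon^{1/6}$. This choice depends only on $\mu$ and $\ell$. For $\Gamma/\Lambda$ large enough, we obtain

$$\sum_{k=k_0}^{n-1}\phi(\xi\lambda_k)\le-c\Gamma\qquad(\xi\in I_j,\ n_j\le n\le N).\tag{3.11}$$

Passing from the net to all of $I_j$ costs at most $3$, because $x|\phi'(x)|\le3$.

By the spectral theorem, represent $A|_{\mathcal H_0}$ as multiplication by a function $\xi$ on an $L^2$ space. Put $v_k=|e_k|+2\varepsilon|e_k-e_{k-1}|$ pointwise, and let $f=(1-\xi\lambda_k)^2$. We have

$$g_k=e_k+\theta_k(e_k-e_{k-1}),\qquad e_{k+1}=fg_k,\qquad e_{k+1}-e_k=(f-1)g_k+\theta_k(e_k-e_{k-1}).$$

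Since $f+2\varepsilon|f-1|\ge2\varepsilon$, these identities and (3.8) give

$$v_{k+1}\le(f+2\varepsilon|f-1|)v_k\le e^{2\phi(\xi\lambda_k)}v_k.$$

Also $|\tilde g_n|\le2v_n$, and $\|v_{k_0}\|\le C\|a_1\|$ by Lemma 3.1. Thus (3.11) implies

$$\|\mathbf 1_{I_j}(A)\tilde g_n\|\le Ce^{-c\Gamma}\|a_1\|.$$

Suppose a tuned $n\in[n_j,N)$ has $Y_n<y_j$. Then $\|\tilde g_n\|_{y_j}^2>\frac\sigma2\|\tilde g_n\|^2$. The spectrum below $z_1/y_j$ contributes at most $\frac\sigma4\|\tilde g_n\|^2$ to the left side. Therefore

$$\|\tilde g_n\|\le Cy_j^{3/2}\|\mathbf 1_{I_j}(A)\tilde g_n\|\le CN^2e^{-c\Gamma}\|a_1\|.$$

At a tuned time, $\|Aa_n\|+\|Aa_{n+1}\|\le3\|Ab_n\|\le C\|\tilde g_n\|$. Since $\Gamma\ge C\Lambda$, this gives (b), a contradiction. Hence $(\mathrm S_j)$ holds.

By induction, (3.11) holds for $j=0$. Take $n=N$ and $\xi=z_1/y$, and use $\phi(x)\ge-x$. This gives $\sum_{k<N}\lambda_k\ge cy\Gamma$, which is (a). □

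**Theorem 3.1.** *Let $\{a_n\}$ be generated by Method 3.1 under (A1)–(A3). Suppose $m=\min\operatorname{spec}A>0$. For $\theta\in[0,\varepsilon]$, put*

$$\kappa=L/m,\qquad\mathcal T=\kappa^{3/4}+\theta^{1/6}\kappa.$$

(i) *If $\gamma\ge1/m$ and $\theta_n\le\theta$ for $n\ge N/2$, then with probability at least $1-\delta$,*

$$\|a_N-a^*\|\le e^{C\Lambda-cN/\mathcal T}\|a_1-a^*\|.$$

(ii) *If $\theta_n\ge\theta$ for $n\le N$ and $w'$ is a unit eigenvector for $m$, then with probability at least $1-\delta$,*

$$\min_{n\le N}|\langle a_n-a^*,w'\rangle|\ge e^{-C\Lambda_0-CN/\mathcal T}|\langle a_1-a^*,w'\rangle|.$$

*In particular, if $\theta_n\equiv\theta$, $\gamma\ge1/m$ and $\langle a_1-a^*,w'\rangle\ne0$ for such an eigenvector, then almost surely*

$$\frac c{\mathcal T}\le\liminf_{N\to\infty}\frac{-\log\|a_N-a^*\|}N\le\limsup_{N\to\infty}\frac{-\log\|a_N-a^*\|}N\le\frac C{\mathcal T}.$$

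*Proof.* By (A3), $m\le\varepsilon$. Since $h(g_n,\lambda_n)\ge0$, we have $P(m\lambda_n)\le0$, so $m\lambda_n<1/2$.

(i) Lemma 3.1 and $2p(a)\ge m\|a\|^2$ give $\mathcal E_{n+1}\le e^{-cm\lambda_n}\mathcal E_n$. The assertion is therefore immediate if $N/\mathcal T\le C\Lambda$. Otherwise apply Lemma 3.7 with $y=\min\{\kappa,\theta^{-2/3}\}$, noting that

$$\Gamma\ge Ny^{1/4}/\kappa\ge N/\mathcal T.$$

In case (a), $\mathcal E_N\le e^{-cN/\mathcal T}\mathcal E_1$. In case (b), $\mathcal E_N\le\mathcal E_{n+1}\le C\kappa^2e^{-c\Gamma}\|a_1\|^2$, and $\kappa\le N^{4/3}$. Both cases give (i).

(ii) Put $\pi_n=\langle a_n,w'\rangle$. We may assume $\pi_1>0$. The numbers $l_n=\log(\pi_{n-1}/\pi_n)$ satisfy $l_1=0$ and

$$l_{n+1}=-2\log(1-m\lambda_n)-\log\big(1-\theta_n(e^{l_n}-1)\big).$$

For small $\varepsilon$, induction shows that they are well defined and that $0\le l_{n+1}\le3m\lambda_n+l_n/2\le3$. Thus $\pi_n$ decreases and

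$$\log\frac{\pi_1}{\pi_N}\le6m\sum_{n<N}\lambda_n\le12\sum_{n<N}\log(1+m\lambda_n).\tag{3.12}$$

Take $\xi=m$ in the definitions of $\Phi_n$ and $W_n$. Telescoping over runs of long times gives

$$\sum_{n<N}\log(1+m\lambda_n)\le CmN+\Phi_1+\sum_{\substack{k<N\\k\text{ short}}}\Phi_{k+1}+\sum_{\substack{n<N\\n\text{ long}}}W_n.$$

The tail bound in Lemma 3.3(ii), and separately its mean bound combined with part (iii), give

$$\mathbb E_{k-2}\exp\big(\tfrac12\Phi_{k+1}\mathbf 1_{\{k\text{ short}\}}\big)\le1+C\min\{m^{3/4},m\theta^{-1/6}\}\le e^{C/\mathcal T}.$$

Apply Lemma 2.2 to both sums. Since $m\le2/\mathcal T$ and $\Phi_1\le C\Lambda_0$, the right side of (3.12) is at most $CN/\mathcal T+C\Lambda_0$ with probability at least $1-\delta$. This proves (ii).

The last assertion follows from the Borel–Cantelli lemma with $\delta=N^{-2}$. □

The next theorem does not require strong convexity.

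**Theorem 3.2.** *Consider Method 3.1 under (A1)–(A3), and let $\theta\in[0,\varepsilon]$.*

(i) *If $\gamma L\ge N^{4/3}$ and $\theta_n\le\theta$ for $n\ge N/2$, then with probability at least $1-\delta$,*

$$\min_{n\le N}p(a_n)\le\frac{CL\|a_1-a^*\|^2}N\Big((\Lambda/N)^{1/3}+\theta^{1/6}\Big).$$

(ii) *Let $L$, $\gamma$ and $\{\theta_n\}$ satisfy (A2). If $N\ge2/\varepsilon$ and $\theta_n\ge\theta$ for $n\le N$, there is a problem in $\mathbb R^2$ satisfying (A1) and (A3), with $R_1=1$, for which, with probability at least $1/2$,*

$$\min_{n\le N}p(a_n)\ge\frac{cL\|a_1-a^*\|^2}N\big(N^{-1/3}+\theta^{1/6}\big).$$

*Proof.* (i) By Lemma 3.1,

$$\min_{n\le N}p(a_n)\le C\|a_1\|^2\Big/\sum_{n<N}\lambda_n.$$

Take $y=\min\{(N/(C'\Lambda))^{4/3},\theta^{-2/3}\}$ with $C'$ large. If $y<1$, the bound $\lambda_n\ge\ell z_0$ suffices. Otherwise apply Lemma 3.7. Case (a) gives the assertion. In case (b), $p(a_n)\le\|a_n\|\|Aa_n\|\le CN^{-2}\|a_1\|^2$, which also gives it.

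(ii) Put $m=N^{-4/3}+\theta^{1/6}/N\le\varepsilon$, $A=\operatorname{diag}(1,m)$ and $a_1=(m,1)$. Then $R_1=1$ and $\mathcal T\ge N/2$. By Theorem 3.1(ii) with $\delta=1/2$, the second coordinate stays above a positive constant up to time $N$, with probability at least $1/2$. On that event $p(a_n)\ge cm$ for all $n\le N$. □

For $\theta_n=\theta_1n^{-s}$ with fixed $s\ge0$ and $0<\theta_1\le\varepsilon$, both bounds have order

$$N^{-1-\min\{s,2\}/6},$$

apart from the factor $\Lambda^{1/3}$. The exponent $4/3$ is therefore retained exactly when $s\ge2$.

**Remark 3.1.** The random shift matters. Take $\theta_n=0$ in Method 1.1, keep the other assumptions, and suppose $\Delta=\inf_j|1-\gamma\ell^jL|>0$. Lemma 3.2 and (3.3) remain valid. They show that $R_{n+1}\le R_n$ when $R_n$ exceeds a constant, and that $R_{n+1}\le C\Delta^{-4/3}$ otherwise. Hence $L\lambda_n\le C\max\{R_1,\Delta^{-4/3}\}$. By (3.12), for fixed $R_1$ and $\Delta$, a nonzero component in the lowest eigenspace needs order $\kappa$ iterations per digit.

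## 4. Application to Data Classification

The classifier in [9] is trained by solving

$$\min_a\ \|Ha-B\|_2^2+\tau\|a\|_1,\tag{4.1}$$

where $H$ contains the outputs of a sigmoid hidden layer. In the experiments there, the inertia is set to zero after finitely many iterations.

Let $a^*$ solve (4.1), and let $S$ be its support. Call $a^*$ *nondegenerate* if the column submatrix $H_S$ is injective and $|2(H^T(Ha^*-B))_i|<\tau$ for $i\notin S$.

**Corollary 4.1.** *Let $a^*$ be nondegenerate. Suppose $A=2H_S^TH_S$ has extreme eigenvalues $m<L$ and spectrum in $[m,\varepsilon L]\cup\{L\}$. Apply Method 3.1 to (4.1) with $\gamma\ge1/m$ and $\theta_n=0$ for all large $n$. Almost surely, either $a_n-a^*$ is eventually orthogonal to the top eigenspace of $A$, or*

$$\limsup_{n\to\infty}\frac1n\log\|a_n-a^*\|\le-c\,(L/m)^{-3/4}.$$

*Proof.* We use the standard identification argument; see [10]. Nondegeneracy makes $a^*$ the unique solution. The gradient is Lipschitz, so all trial steps that are examined lie in some interval $[\underline\lambda,\gamma]$ with $\underline\lambda>0$. Once the inertia vanishes, Lemma 2.1 shows that $\|a_n-a^*\|$ is nonincreasing and that the objective tends to its minimum. Hence $a_n\to a^*$.

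There is a ball about $a^*$ from which both forward-backward steps produce the sign pattern of $a^*$, for every $\lambda\in[\underline\lambda,\gamma]$. The iterates eventually enter the intersection of this ball with $\mathbb R^S$ and stay there. On that set, the trials and the test coincide with those for $\frac12\langle A(a-a^*),a-a^*\rangle$.

Restart at the first such time after the inertia has stopped. If (A3) holds there, apply Theorem 3.1(i) and the Borel–Cantelli lemma. If the top component is zero, it stays zero. If only the top component is nonzero, then $\ell z_0\le L\lambda_n\le z_0$, and the error contracts by a fixed factor. □

The gap condition holds for sigmoid features with sufficiently small preactivations. Indeed, suppose $H$ has $d$ rows and all its entries lie within $\eta<1/2$ of $1/2$. Then $H_S$ differs from a rank-one matrix of norm $\frac12\sqrt{d|S|}$ by at most $\eta\sqrt{d|S|}$. The ratio of the second eigenvalue of $A$ to the first is therefore at most $(2\eta/(1-2\eta))^2$, for every support $S$.

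## 5. Discussion

The results require a spectral gap and small inertia. The constant $\varepsilon$ comes partly from compactness, and we have not computed it. We therefore make no claim about the particular data set of [9], or about inertia close to $1$. We also do not know whether the upper bounds hold without a gap.

A gap can be created if an upper bound $\bar L\ge\|A\|$ is known. Append a scalar variable with curvature $\bar L/\varepsilon$ and a nonzero initial value. Theorem 3.1(i) with $\theta=0$ then gives order $(\bar L/m)^{3/4}$ iterations per digit for every positive definite quadratic. Conjugate gradients and Chebyshev steps are faster on quadratics. The purpose here is to determine what the test (1.2) achieves, and how the inertial term interferes with it.

## 6. Conclusions

On quadratics satisfying (A1)–(A3), with a sufficiently large first trial step, the randomly shifted double-step linesearch needs order $\kappa^{3/4}$ iterations per digit. Small constant inertia $\theta$ changes this to $\kappa^{3/4}+\theta^{1/6}\kappa$, and the order is exact when the lowest eigenspace is excited. Without strong convexity, power-law inertia preserves the exponent $4/3$ only if it decays at least as fast as $n^{-2}$, which is a stronger requirement than summability.
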